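# Equivariant estimation of two lines under isotropic errors of unknown distribution, without moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Points lying on two intersecting lines are observed with additive errors and without labels. Shklyar (2016) constructed equivariant estimators of the lines that are asymptotically normal when the errors are Gaussian and the true points have finite sixth moments. We remove both assumptions.

The errors may have any rotation-invariant distribution, which is unknown. Neither the errors nor the true points need have any moments. We construct a similarity equivariant estimator that, in the structural model, is strongly consistent and $\sqrt n$-asymptotically normal whenever the support of the true points determines the lines. Its influence function is bounded. A version for the functional model is also given.

The main step is a rigidity property of Fourier transforms of measures on two lines under multiplication by radial functions.

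## 1 Introduction

### 1.1 Two-line model with isotropic errors

We observe
$$z_i=\zeta_i+\varepsilon_i\in\mathbb R^2,\qquad i=1,\dots,n,$$
where every true point $\zeta_i$ belongs to one of two nonparallel lines $\ell_1,\ell_2$. The errors $\varepsilon_i$ are i.i.d. Their distribution $\nu$ is invariant under rotations, and nothing else is known about it. Examples are normal errors with random variance, bivariate Cauchy errors, and errors uniform on a disc or on a circle.

In the *structural* model, the $\zeta_i$ are i.i.d. with distribution $\mu$ and are independent of the errors. In the *functional* model they are nonrandom. There we assume that their empirical distributions $\mu_n$ converge weakly to a probability measure $\mu$, and that $\nu(\{0\})=0$.

The only condition on $\mu$ is the identifiability condition of [14]:

**(I)** *The support of $\mu$ has more than four points and is not contained in the union of a line and a point.*

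If (I) fails, the support can be covered by more than one pair of lines.

### 1.2 Adjusted least squares and the present result

The adjusted least squares (ALS) estimator of a conic [10, 15] removes the bias of sample moments by means of Hermite polynomials. Shklyar [14] projected it onto pairs of lines. His Propositions 6, 8 and 9 treat the structural model under (I), with $\nu=N(0,\sigma^2\mathbf I)$. They give strong consistency if $\mathsf E|\zeta_1|^3<\infty$ and asymptotic normality if $\mathsf E|\zeta_1|^6<\infty$.

Theorem 3 below gives both conclusions, for a different equivariant estimator, under (I) alone and for every rotation-invariant $\nu$. The adjustment is now applied to the empirical characteristic function. The unknown number $\sigma^2$ is replaced by an unknown radial function.

In the functional model, our assumptions and those of [14] are not nested. We assume weak convergence in place of convergence of moments. For asymptotic normality we also exclude one family of designs, condition (E) below.

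### 1.3 Related methods

*Moment methods.* ALS was extended to algebraic hypersurfaces in [16]. González-Sanz, Mordant, Samperio and Sen [6] estimate the equations of general algebraic sets, including unions of lines, at the rate $n^{-1/2}$. They use sample moments and assume Gaussian errors with known covariance.

*Methods for one line.* For a single linear relation, unknown spherically symmetric errors are treated in [8], and unknown symmetric errors in [12]. That case is simpler because the orthogonal residual does not depend on the true point.

*Mixture methods.* Chakraborty and Nguyen [4] study identifiability of mixtures of nonparametric measures on affine subspaces, with errors from a parametric family. Recovery of the arms of a junction under an unknown blur is considered in [13].

*Deconvolution with unknown errors.* Gassiat, Le Corff and Lehéricy [5] identify a signal with lighter than Gaussian tails when the error has two independent components. Their method is applied to spheres in [3]. An isotropic error with independent components is Gaussian, so their error model meets ours only in that case. We borrow from them the idea of using the characteristic function only near the origin. Profiling a nuisance function out of a minimum distance criterion is also a known device; see [2].

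To our knowledge, $\sqrt n$-consistent estimation of two lines under an arbitrary unknown isotropic error distribution has not been established before.

### 1.4 Notation

A pair of lines is described by its intersection point and two angles:
$$\theta=(c,\alpha_1,\alpha_2)\in\Theta=\{\theta\in\mathbb R^4:\sin(\alpha_1-\alpha_2)\ne0\}.$$
Put $e_j=(\cos\alpha_j,\sin\alpha_j)$, $\tau_j=(-\sin\alpha_j,\cos\alpha_j)$, $\partial_j=\tau_j\cdot\nabla$, and
$$P_\theta(x)=\bigl(\tau_1\cdot(x-c)\bigr)\bigl(\tau_2\cdot(x-c)\bigr).$$
The true parameter is $\theta_0$, and $P=P_{\theta_0}$. A pair of lines determines its angles up to order and multiples of $\pi$. In limit statements we take the representative nearest to $\theta_0$.

Write $\mathcal F\varrho(t)=\int e^{it\cdot x}\varrho(dx)$ and $D=-i\nabla$. Derivatives are understood in the sense of distributions. Thus $V(D)\mathcal F\varrho=\mathcal F(V\varrho)$ for every polynomial $V$ and every finite measure $\varrho$. Put
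$$M=\mathcal F\mu,\qquad G=\mathcal F\nu,\qquad \varphi=MG,\qquad \varphi_n(t)=\frac1n\sum_{l=1}^ne^{it\cdot z_l}.$$
The function $G$ is real and radial.

Let $B_r=\{|t|<r\}$ and $B=B_1$. The norm of $L^2(B)$ is $\|\cdot\|$. The real radial functions in $L^2(B)$ with mean value $0$ and $1$ form the sets $\mathcal R_0$ and $\mathcal R_1$, respectively. We regard $H^{-2}(B)$ as a real Hilbert space, with inner product $\langle\cdot,\cdot\rangle$ and norm
$$\|u\|_{-2}=\sup\{|u(\psi)|:\psi\in C_c^\infty(B),\ \|\Delta\psi\|\le1\}.$$
By Plancherel's theorem, $\|\partial_1\partial_2F\|_{-2}\le\|F\|$.

### 1.5 Outline

Section 2 contains the identifiability results, the estimator and the main theorem. Equivariance is treated in Section 3. All proofs are collected in Appendix A.

## 2 Estimator

### 2.1 Identifiability

Since $P\mu=0$, we have $P(D)M=0$. The data determine $M$ near the origin only up to a radial factor. The next two propositions show that such a factor cannot imitate a change of the lines, even to first order.

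In both propositions, $\mu$ satisfies (I), $M$ has no zeros in $B_r$, and $H\in L^2(B_r)$ is real and radial.

**Proposition 1.** *Suppose that $HM=\mathcal F\mu'$ on $B_r$, where $\mu'$ is a nonzero finite positive measure on a pair of nonparallel lines. Then $H$ is constant, and that pair is $\{\ell_1,\ell_2\}$.*

One family of designs plays a special role:

**(E)** *The lines are perpendicular, and for $\zeta\sim\mu$ the distribution of $|\zeta-c|$ given $\zeta\neq c$ is half-normal.*

**Proposition 2.**

1. *Suppose that $P(D)(HM)=V(D)M$ on $B_r$, where $V$ is a real polynomial of degree at most two with $V(c)=0$. Then $V$ is a multiple of $P$.*
2. *Suppose that $P(D)(HM)=0$ on $B_r$. Then $H$ extends to a continuous real radial solution of this equation on $\mathbb R^2$. If (E) fails, then $H$ is constant.*

The exception in part 2 does occur. An example is $M(t)=\frac12(e^{-t_1^2}+e^{-t_2^2})$ with $H(t)=e^{|t|^2}$.

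*Remark 1.* Invariance of $\nu$ under the symmetries of a square would not suffice. Let $\mu$ be uniform on the eight points $(\pm1,0)$, $(\pm2,0)$, $(0,\pm1)$, $(0,\pm2)$, and let $\mu'$ be its rotation by $\pi/4$. Either factor of $\mu*\mu'$ can then be taken as the error distribution.

Proposition 1 also fails for general conics, since uniform distributions on two circles centered at the origin can be interchanged in the same way.

### 2.2 Construction

Define the frequency scale $R_n$ by requiring that the average of $\min(1,R_n|z_i-z_l|)$ over all pairs with $z_i\ne z_l$ equal $1/4$. For a radial function $a$, put
$$T_n(\theta)a=\partial_1\partial_2\bigl[a(t)\,e^{-iR_nc\cdot t}\,\varphi_n(R_nt)\bigr]\in H^{-2}(B).\tag{1}$$
Here $c,\partial_1,\partial_2$ correspond to $\theta$. The adjustment $a$ is meant to cancel $G(R_n\cdot)$.

Let $\mathcal C\subset L^2(B)$ consist of the Fourier transforms of positive measures of mass at most one. On $\Theta\times\mathcal R_1$, define
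$$Q_n(\theta,a)=\|T_n(\theta)a\|_{-2}^2+n^{-2/3}\operatorname{dist}\bigl(a\varphi_n(R_n\cdot),\mathcal C\bigr)+n^{-3/4}J_n(\theta,a),\tag{2}$$
where
$$J_n(\theta,a)=\|a\|+\frac1{|\sin(\alpha_1-\alpha_2)|}+R_n\operatorname*{median}_{i\le n}|z_i-c|.$$
The two penalties ensure consistency and do not affect the limit distribution. For fixed $\theta$, the criterion is convex in $a$.

The estimator $(\hat\theta,\hat a)$ is any measurable choice satisfying
$$Q_n(\hat\theta,\hat a)\le\inf Q_n+n^{-2}.\tag{3}$$
It is left undefined if all observations are collinear. Under (I), almost surely this happens for only finitely many $n$.

### 2.3 Consistency and asymptotic normality

We shall show that $R_n\to R\in(0,\infty)$ almost surely and that $\varphi$ has no zeros in $\overline{B_R}$. Define $T(\theta)$ by (1) with $(\varphi,R)$ in place of $(\varphi_n,R_n)$. Let $a_0\in\mathcal R_1$ be proportional to $1/G(R\,\cdot)$.

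For $l=1,\dots,4$, let $w_l$ be the projection of $\frac{\partial T}{\partial\theta_l}(\theta_0)a_0$ onto the orthogonal complement of $T(\theta_0)\mathcal R_0$. Let $\Gamma$ be the Gram matrix of $w_1,\dots,w_4$, and put
$$f(z)=-\Gamma^{-1}\Bigl(\bigl\langle w_l,\ \partial_1\partial_2[a_0(t)e^{iRt\cdot(z-c)}]\bigr\rangle\Bigr)_{l=1}^4,\qquad \Sigma=\int ff^\top d(\mu*\nu).\tag{4}$$
Let $\hat f$ be defined in the same way from $T_n,R_n,\hat\theta,\hat a$.

**Theorem 3.** *Let $\nu$ be rotation invariant, and let $\mu$ satisfy (I). Then $\Gamma$ is nonsingular, $f$ is bounded and continuous, and the following hold.*

1. *In both models, $\hat\theta\to\theta_0$ almost surely.*
2. *In the structural model,*
$$\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^nf(z_i)+o_{\mathsf P}(1)\ \xrightarrow{\ \mathsf d\ }\ N(0,\Sigma).$$
*The same is true in the functional model if (E) fails. If $\nu$ has a density, then $\Sigma$ is nonsingular.*
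3. *If (E) fails, then in both models $n^{-1}\sum_i\hat f(z_i)\hat f(z_i)^\top\to\Sigma$ almost surely.*

For nonvertical lines, the slopes and intercepts are smooth functions of $\theta$. Their estimators are therefore strongly consistent and asymptotically normal under the same conditions.

*Remark 2.* Unlike the ALS projections, the estimator is defined by a criterion that is nonconvex in $\theta$. We make no claim about its efficiency or its numerical performance.

## 3 Equivariance

A similarity is a map $g(z)=KOz+b$ with $K>0$ and $O$ orthogonal. Following [14], an estimator of the lines is called *similarity equivariant* if the lines estimated from $g(z_1),\dots,g(z_n)$ are the images under $g$ of the lines estimated from $z_1,\dots,z_n$.

**Proposition 4.** *The criterion (2) is unchanged when a similarity is applied to the sample and to the candidate lines. A measurable choice in (3) exists for which the estimator of the lines is similarity equivariant on all noncollinear samples.*

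## A Proofs

A translation multiplies Fourier transforms by a common exponential and leaves radial factors unchanged. We may therefore assume that the true lines meet at the origin. Then $P(D)=-\partial_1\partial_2$ and
$$M(t)=A_1(u_1)+A_2(u_2),\qquad u_j=e_j\cdot t,$$
where $A_1,A_2$ are Fourier transforms of finite positive measures on $\mathbb R$. An atom at the origin is assigned to the first line. Put $\gamma=e_1\cdot e_2=\tau_1\cdot\tau_2$, so that $|\gamma|<1$. For radial $H$, write $H(t)=h(|t|)$.

Under (I), every polynomial of degree at most two that vanishes on $\operatorname{supp}\mu$ is a multiple of $P$. Indeed, one line contains three support points, so its equation divides the polynomial. The remaining factor vanishes at two points of the other line.

### A.1 Auxiliary results

**Lemma 5.**

(i) *Let $\varrho$ be a finite positive measure and $V$ a real polynomial. If $V(D)\mathcal F\varrho=0$ near the origin, then $V=0$ on $\operatorname{supp}\varrho$.*

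(ii) *In the setting of Section 2.1, suppose that $P(D)(HM)=0$ on $B_r$ and that $H$ is constant near the origin. Then $H$ is constant on $B_r$.*

*Proof.* (i) The Fourier transform of $V^2\varrho$ vanishes near the origin. Take a Schwartz function $g$ with $g(0)=1$ and with compactly supported Fourier transform. Then $\int V(x)^2|g(\delta x)|^2\varrho(dx)=0$ for small $\delta$. Let $\delta\to0$ and apply Fatou's lemma.

(ii) Subtract the constant from $H$. Let $B_s$ be the largest disc on which $H=0$, and suppose that $s<r$. Put $F=HM$.

The distribution $\partial_2F$ is constant along chords parallel to $\tau_1$, so it vanishes on $B_r\cap\{|u_1|<s\}$. Likewise, $\partial_1F$ vanishes on $B_r\cap\{|u_2|<s\}$. Hence $F=0$ on the convex set $B_r\cap\{|u_1|<s,\ |u_2|<s\}$. This set contains an arc of every centered circle of radius slightly greater than $s$. Thus $H$ vanishes on a larger disc, a contradiction. ∎

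The next lemma is the reason why no moments are needed: a nonconstant radial factor can occur only if the true points have light tails. Step 1 adapts the localization argument behind Wiener's $1/f$ lemma. Step 3 uses Abel's method of eliminating unknown functions by differentiation [1].

**Lemma 6.** *Let $\mu$ be any probability measure on two nonparallel lines; (I) is not required. Let $H$ be real, radial and square integrable near the origin. Suppose that*
$$U(D)(HM)=0\quad\text{near the origin},\tag{5}$$
*where $U=P_{\theta'}^2$ for some $\theta'\in\Theta$. Then, for every $k$, the function $H$ is $C^k$ on some neighborhood of the origin. If $H$ is not constant on any neighborhood of the origin, then $\int e^{\eta|x|}\mu(dx)<\infty$ for some $\eta>0$.*

*Proof.* Let $U_0$ be the leading homogeneous part of $U$.

*Step 1: smoothness of $H$.* Choose a closed sector $S$ of angle $2\pi\sigma>0$ that meets $\ell_1\cup\ell_2\cup\{U_0=0\}$ only at the origin. Put $d(x)=\operatorname{dist}(x,\ell_1\cup\ell_2)$. There is $C\ge1$ such that $|x|\le Cd(x)$ on $S$. Fix an integer $N$.

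Let $\chi_0\in C_c^\infty$ equal one near the origin. Define $g_\delta$ by $\mathcal Fg_\delta=\chi_0(\cdot/\delta)$, and put $\kappa=g_\delta-g_\delta*\mu$. Then
$$\|\kappa\|_{L^1}\le\int\|g_1-g_1(\cdot-\delta x)\|_{L^1}\,\mu(dx)\to0\qquad(\delta\to0).$$
Fix $\delta$ so small that $C^N\|\kappa\|_{L^1}<\sqrt\sigma/2$ and (5) holds near the support of $\chi_0(\cdot/\delta)$.

Since $d(y+x)\le|y|$ for $x\in\ell_1\cup\ell_2$, we have $\int(1+d)^N|\kappa|<\infty$. By dominated convergence, there is $\eta>0$ such that
$$C^N\int(1+\eta d)^N|\kappa|\le\sqrt\sigma/2.\tag{6}$$

Take a radial $\chi\in C_c^\infty$ that equals one near the origin and is supported where $\chi_0(\cdot/\delta)=1$. Define $K,F\in L^2(\mathbb R^2)$ by $\mathcal FK=\chi H$ and $\mathcal FF=\chi HM$. Then $K$ is radial, and
$$K=F+K*\kappa.$$
The wave front set of a solution of (5) contains only directions in which $U_0$ vanishes. Hence $F$ decreases faster than any power in $S$ [7, Theorem 8.3.1 and Proposition 8.1.3].

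For $L\ge1$, put $w(x)=\min\{(1+\eta|x|)^N,L\}$. If $x\in S$ and $y\in\mathbb R^2$, then $|x|\le C(|x-y|+d(y))$, and so
$$w(x)\le C^Nw(x-y)(1+\eta d(y))^N.$$
Radial symmetry, Young's inequality and (6) give
$$\sqrt\sigma\,\|wK\|_{L^2(\mathbb R^2)}=\|wK\|_{L^2(S)}\le\|wF\|_{L^2(S)}+\tfrac12\sqrt\sigma\,\|wK\|_{L^2(\mathbb R^2)}.$$
Absorb the last term and let $L\to\infty$. We obtain $(1+\eta|x|)^NK\in L^2$. By Sobolev embedding, $\chi H\in C^{N-2}$.

*Step 2: all moments are finite.* From now on, $H$ is not constant on any neighborhood of the origin. Take $k\ge10$ and a disc on which $H\in C^k$, $M\neq0$ and (5) holds. Since $h'(0)=0$ and $h'\not\equiv0$, this disc contains a circle $|t|=r_0$ with
$$h(r_0)h'(r_0)h''(r_0)\ne0.$$

By Leibniz's rule,
$$U(D)\bigl(HA_j(u_j)\bigr)=\sum_{p=0}^{p_j}b_{jp}(t)A_j^{(p)}(u_j).$$
Write $b_j=b_{jp_j}$ for the leading coefficient. There are two cases.

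- If neither line of $\theta'$ is parallel to $\ell_j$, then $p_j=4$, and $b_j$ is a nonzero multiple of $H$.
- If one of them is $\{\tau_j\cdot x=b\}$, then $p_j=2$, and $b_j$ is a nonzero multiple of $(-i\partial_j-b)^2H$. At $r_0\tau_j$ this expression equals $-h''(r_0)+2ibh'(r_0)+b^2h(r_0)$.

In both cases $b_j(r_0\tau_j)\ne0$.

Use $(u_1,u_2)$ as coordinates, so that $r_0\tau_1=(0,v_0)$. Integrate (5) in $u_2$ against a nonnegative test function of integral one, supported sufficiently near $v_0$. In the terms containing $A_2$, move all $u_2$-derivatives onto the test function. The result is an equation
$$\sum_{p\le p_1}c_pA_1^{(p)}=g$$
near $u_1=0$, with $c_p,g\in C^{k-4}$ and $c_{p_1}(0)\ne0$.

Rewrite it as $\sum_p(\tilde c_pA_1)^{(p)}=g$, where $\tilde c_p\in C^{k-8}$ and $\tilde c_{p_1}=c_{p_1}$. Integrating $p_1$ times expresses $c_{p_1}A_1$ through antiderivatives of $g$ and of the $\tilde c_pA_1$. By induction, $A_1\in C^{k-8}$ near zero. The same argument applies to $A_2$.

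Since $k$ is arbitrary, $\mu$ has all moments [11, Chapter 2]. In particular, $A_1,A_2\in C^\infty(\mathbb R)$.

*Step 3: analyticity.* Fix $k$ and $r_0$ as above. On the circle $|t|=r_0$, the functions $b_1,b_2,U_0$ are nonzero trigonometric polynomials. Choose a point $t_*$ of the circle where none of them vanishes and which is parallel to neither $e_1$ nor $e_2$.

Put $u_3=|t|$, $A_3=h$ and $p_3=4$. Near $t_*$, equation (5) has the form
$$\Phi\Bigl(t,\bigl(A_j^{(p)}(u_j)\bigr)_{j\le3,\ p\le p_j}\Bigr)=0,\tag{7}$$
where $\Phi$ is analytic in $t$ and polynomial in its other arguments. Its derivatives with respect to the three highest-order arguments are $b_1$, $b_2$ and $U_0(t/|t|)M$. All three are nonzero at $t_*$.

Let $X_j$ be differentiation along $(\nabla u_j)^\perp$. Then $X_ju_j=0$, and $X_ju_l(t_*)\ne0$ for $l\ne j$. Apply $X_2X_3$ to (7). The result contains $A_1^{(p_1+2)}$ linearly, with the nonzero coefficient $b_1(X_2u_1)(X_3u_1)$. Every other derivative $A_j^{(p)}$ in it has $p\le p_j+1$. We can thus solve for $A_1^{(p_1+2)}$, and in the same way for $A_2^{(p_2+2)}$ and $A_3^{(p_3+2)}$.

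Consequently, $Y=(A_j^{(p)}(u_j))_{j\le3,\,p\le p_j+1}$ satisfies a system $\nabla Y=\Psi(t,Y)$ with $\Psi$ analytic. On the segment $t_*+sv$, $0\le s\le1$, this is an ordinary differential equation depending analytically on $v$. Hence $Y$ is analytic near $t_*$, and $h$ is analytic near $r_0$.

Now restrict (5) to the line $u_2=v_0$. This gives a linear differential equation for $A_1$ near zero. Its coefficients and right-hand side are analytic, and its leading coefficient is nonzero. Thus $A_1$ is analytic at zero, and so is $A_2$. A distribution whose characteristic function is analytic at zero has an exponential moment [11, Chapter 7]. ∎

For a finite measure $\varrho$ and a unit vector $\omega$, let $\varrho_\omega$ be the restriction of $\varrho$ to the union of those lines orthogonal to $\omega$ that have positive mass.

**Lemma 7.** *Given $\varrho$ and finitely many unit vectors $\omega$, there is a sequence $r_m\to\infty$ such that*
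$$\mathcal F(g\varrho)(r_m\omega+t)\to\mathcal F(g\varrho_\omega)(t)$$
*locally uniformly in $t$, for each of these $\omega$ and every $g\in L^1(\varrho)$.*

*Proof.* The image of $g(\varrho-\varrho_\omega)$ under $x\mapsto\omega\cdot x$ has no atoms. By Wiener's theorem, its Fourier transform tends to zero outside a set of density zero.

The image of $\varrho_\omega$ is carried by countably many points $s_l$. For finitely many $s_l$ and any $\eta>0$, the set $\{r>0:\max_l|e^{irs_l}-1|<\eta\}$ has positive lower density, by almost periodicity. For both facts see [9, Chapter VI].

A diagonal choice over a countable dense set of functions $g$ proves the assertion at $t=0$. Replacing $g$ by $ge^{it\cdot x}$ proves it at every $t$. Equicontinuity makes the convergence locally uniform. ∎

We write $M_\omega=\mathcal F\mu_\omega$. If $\omega$ is normal to neither line, then $\mu_\omega$ is the atomic part of $\mu$. The measure $\mu_{\tau_j}$ is the sum of the atomic part of $\mu$ and the atomless part of $\mu|_{\ell_j}$.

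**Lemma 8.** *Let $\varphi$ be continuous and without zeros on $\overline B$. If real radial functions $a_m$ tend weakly to zero in $L^2(B)$ and $\|\partial_1\partial_2(\varphi a_m)\|_{-2}\to0$, then $\|a_m\|\to0$.*

*Proof.* For $\chi\in C^\infty(\overline B)$, the commutator of $\partial_1\partial_2$ with multiplication by $\chi$ has order one. It is therefore compact from $L^2(B)$ to $H^{-2}(B)$. Hence $\partial_1\partial_2(\chi\varphi a_m)\to0$. Approximating $1/\varphi$ uniformly by such $\chi$, we get $\|\partial_1\partial_2a_m\|_{-2}\to0$.

The projections of $a_m$ onto $\operatorname{span}\{1,|t|^2\}$ tend to zero. It remains to bound a radial function $a$ orthogonal to this span.

By Newton's theorem, the logarithmic potential $v$ of $a$ vanishes outside $B$. Moreover, $\int v=\frac14\int|t|^2a=0$. Taking the potential once more gives a radial $w\in H^4(\mathbb R^2)$, supported in $\overline B$, with $\Delta^2w=a$.

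The average of $(\partial_1\partial_2)^2$ over rotations is $b\Delta^2$ with $b>0$. Since $a$ and $w$ are radial and $\partial_1\partial_2w\in H_0^2(B)$,
$$b\|a\|^2=\int a\,(\partial_1\partial_2)^2w\le\|\partial_1\partial_2a\|_{-2}\,\|\Delta\partial_1\partial_2w\|\le\|\partial_1\partial_2a\|_{-2}\,\|a\|.\qquad∎$$

### A.2 Proof of Proposition 1

Put $M'=\mathcal F\mu'$, and let $\theta'$ describe the lines of $\mu'$. Then $H=M'/M$ is continuous, and $H(0)>0$.

Suppose that $H$ is not constant on any neighborhood of the origin. Apply Lemma 6 to $(\mu,H)$ and, after normalizing $\mu'$, to $(\mu',1/H)$. Both measures have exponential moments, so $M$ and $M'$ are analytic on $\mathbb R^2$. The identity
$$M(t)M'(t')=M'(t)M(t'),\qquad |t|=|t'|,$$
therefore extends from small radii to all radii.

Use Lemma 7 with $\varrho=\mu+\mu'$ and the directions $\omega,\tau_1$. Apply the identity to the points $r_m\omega+t$ and $|r_m\omega+t|\,\tau_1$. Since $|r_m\omega+t|=r_m+\omega\cdot t+o(1)$, the limit is
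$$M'_\omega(t)=k(\omega\cdot t)M_\omega(t),\qquad k(s)=\frac{M'_{\tau_1}(s\tau_1)}{M_{\tau_1}(s\tau_1)}.\tag{8}$$
This holds for every $\omega$ and all small $t$, because $M_{\tau_1}(0)>0$.

Taking $\omega=-\tau_1$ shows that $k$ is even. Also $k(0)>0$, because $\mu'_\omega\ne0$ for some $\omega$. We claim that $k$ is constant near zero.

If $\mu$ has an atom, choose linearly independent $\omega,\omega'$ normal to none of the four lines. For both directions, (8) compares the atomic parts of $\mu'$ and $\mu$. Hence $k(\omega\cdot t)=k(\omega'\cdot t)$ for small $t$, which proves the claim.

If $\mu$ has no atoms, (8) for such an $\omega$ shows that $\mu'$ has none either. Then $\mu_{\tau_1}$ is carried by $\ell_1$, and $\mu'_{\tau_1}$ by a single line $\{\tau_1\cdot x=b\}$. Thus $k(s)=k(0)e^{ibs}$, and evenness forces $b=0$.

By (8) and analyticity, $\mu'_\omega=k(0)\mu_\omega$ for all $\omega$. Take the supremum of these measures over the normals of the four lines. This gives $\mu'=k(0)\mu$, so $H$ is constant, a contradiction.

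Thus $H$ is a positive constant near the origin, and $P(D)M'=P_{\theta'}(D)M=0$ there. By Lemma 5(i) and (I), the two pairs of lines coincide. Consequently $P(D)(HM)=0$ on $B_r$, and Lemma 5(ii) finishes the proof. ∎

### A.3 Proof of Proposition 2

If $H$ is constant near the origin, both parts follow from Lemma 5. Assume that it is not. Since $P(D)^2(HM)=V(D)P(D)M=0$, Lemma 6 applies. Thus $H$ is $C^2$ near the origin, and $M$ and $W=-\mathcal F(V\mu)$ are analytic on $\mathbb R^2$ with bounded derivatives.

In this proof, $r$ denotes the variable $|t|$. Put $y=h'$ and $x_j=\tau_j\cdot t/r$. On a small punctured disc, the equation reads
$$x_1x_2M\,y'(r)+\Bigl(x_1\partial_2M+x_2\partial_1M+\frac{\gamma-x_1x_2}{r}M\Bigr)y(r)=W.\tag{9}$$

*Step 1: continuation to all radii.* We first show that $M$ does not vanish identically on any circle $|t|=r$. Suppose that it does.

At $t=r\tau_1$ we get $A_1(0)=|A_2(v_0)|\le A_2(0)$, where $v_0=re_2\cdot\tau_1$. By symmetry, $A_1(0)=A_2(0)=|A_2(v_0)|$. Hence $e^{iv_0x}$ is almost everywhere constant for the measure with transform $A_2$. It follows that $|A_2(v_0+s)|=|A_2(s)|$ for all $s$.

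Parameterize the circle by arc length from $r\tau_1$, so that $u_1=s+O(s^3)$ and $u_2=v_0+\gamma s+O(s^2)$. Let $\sigma_j^2$ be the variance of the distribution with characteristic function $A_j/A_j(0)$. The terms of order $s^2$ in $|A_1(u_1)|^2=|A_2(u_2)|^2$ give $\sigma_1^2=\gamma^2\sigma_2^2$. Symmetrically, $\sigma_2^2=\gamma^2\sigma_1^2$. Both variances vanish, contrary to (I).

Every centered circle therefore contains a point where $x_1x_2M\ne0$. On the ray through this point, (9) is locally a nonsingular linear analytic differential equation for $y$. So $y$ is analytic and continues analytically past every positive radius. By the identity theorem, the continuation is real and satisfies (9) on $\mathbb R^2\setminus\{0\}$.

*Step 2: limits at infinity.* Consider a direction $\omega$ and a measure $\mu^*$ of one of the following two types.

- (a) The measure $\mu^*$ is the atomic part of $\mu$ off the origin. The vector $\omega$ differs from $\pm e_j$ and $\pm\tau_j$, and distinct atoms of $\mu$ have distinct projections onto $\omega^\perp$. All but countably many directions qualify.
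- (b) We have $\gamma\ne0$ and $\omega=\tau_j$, and $\mu^*$ is the atomless part of $\mu|_{\ell_j}$.

Assume that $\mu^*\ne0$, and now write $x_j=\tau_j\cdot\omega$. Then $x_1x_2\ne0$, and $M_\omega(s\omega)\ne0$ on some interval $|s|\le s_0$.

Take $r_m$ from Lemma 7 and put $\lambda_m=1/\max(1,|y(r_m)|)$. On the ray with direction $\omega$, (9) gives linear differential equations for the functions $s\mapsto\lambda_my(r_m+s)$. Their coefficients converge uniformly on $[-s_0,s_0]$, and the leading coefficients stay away from zero. Along a subsequence, therefore, $\lambda_m\to\lambda$ and these functions converge in $C^1$ to a real function $k$, with
$$\max(\lambda,|k(0)|)=1.\tag{10}$$

Multiply (9) by $\lambda_m$ and evaluate it at $(r_m+s)\omega+u\omega^\perp$. For $|s|<s_0$ and every real $u$, the limit is
$$\int e^{i(s\omega+u\omega^\perp)\cdot\zeta}\Bigl[x_1x_2k'(s)+ik(s)(x_1\tau_2+x_2\tau_1)\cdot\zeta+\lambda V(\zeta)\Bigr]\mu_\omega(d\zeta)=0.\tag{11}$$

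For fixed $s$, this says that the projection of a complex measure onto $\omega^\perp$ vanishes. In case (a), the projection is one-to-one on the atoms. In case (b), it is one-to-one on $\ell_j$, and the atomless part of the projected measure comes from $\mu^*$ alone. In both cases the bracket in (11) vanishes $\mu^*$-almost everywhere.

The linear form $(x_1\tau_2+x_2\tau_1)\cdot\zeta$ has no zeros on $(\ell_1\cup\ell_2)\setminus\{0\}$. Taking imaginary parts gives $k\equiv0$. Then (10) gives $\lambda=1$, so $V=0$ $\mu^*$-almost everywhere.

*Step 3: perpendicular lines.* For part 1, it remains to treat the atomless part $\mu^*$ of $\mu|_{\ell_1}$ when $\gamma=0$. The other line is symmetric. At $t=r\tau_2$, equation (9) becomes
$$ib\,y(r)=W(r\tau_2),\qquad b=\int\tau_1\cdot\zeta\,\mu(d\zeta).$$

If $b=0$, the projection of $V\mu$ onto $\ell_1$ vanishes. Hence $V\mu^*=0$.

If $b\ne0$, then $y$ and $y'$ are bounded. Take $r_m$ from Lemma 7 for $\omega=\tau_1$, and pass to a subsequence with $y(r_m)\to k\in\mathbb R$. Evaluate (9) at $r_m\tau_1+ue_1$. There $x_1\to1$, $x_2\to0$ and $r-r_m\to0$, so
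$$\int e^{iue_1\cdot\zeta}\bigl[ik\,\tau_2\cdot\zeta+V(\zeta)\bigr]\mu_{\tau_1}(d\zeta)=0\qquad(u\in\mathbb R).$$
As before, the bracket vanishes $\mu^*$-almost everywhere. Its real part is $V$.

Steps 2 and 3, together with $V(0)=0$, show that $V$ vanishes on $\operatorname{supp}\mu$. This proves part 1.

*Step 4: the homogeneous equation.* Let $V=0$. Step 1 provides a continuous radial solution on $\mathbb R^2$ that agrees with $H$ near the origin. By Lemma 5(ii), it agrees with $H$ on the whole original disc. It remains to derive (E).

The function $y$ is not identically zero, and near every radius it solves a nonsingular homogeneous first-order equation. Thus it has no zeros on $(0,\infty)$. Suppose that some $\mu^*$ of type (a) or (b) is nonzero. Repeating Step 2 with $\lambda_m=1/|y(r_m)|$, and without the term containing $V$, gives both $|k(0)|=1$ and $k\equiv0$. So all such $\mu^*$ vanish, which forces $\gamma=0$.

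Put $p=u_1^2/2$ and $q=u_2^2/2$. Write $\operatorname{Re}A_1=g_1(p)$, $\operatorname{Re}A_2=g_2(q)$ and $H=\eta(p+q)$. The real part of the equation is
$$\eta''(g_1+g_2)+\eta'(g_1'+g_2')=0,\qquad p,q>0,$$
and $\eta'\neq0$. For small $p,q$, the ratio $(g_1'+g_2')/(g_1+g_2)$ thus depends only on $p+q$. Applying $\partial_p-\partial_q$ to it gives
$$(g_1''-g_2'')(g_1+g_2)=(g_1')^2-(g_2')^2.$$
Applying $\partial_p\partial_q$ to this identity gives $g_1'''g_2'=g_2'''g_1'$.

Each line carries mass off the origin, so $g_j'<0$ near zero. Hence $g_j'''=\rho g_j'$ with a common constant $\rho$. By analyticity this holds on $(0,\infty)$.

Since $A_j'$ is bounded, $g_j'$ tends to zero at infinity. Therefore $\rho>0$, and $g_j'(p)$ is a multiple of $e^{-\sqrt\rho\,p}$. On both lines, the symmetrized measure off the origin is thus a multiple of the same centered normal distribution. This is (E). ∎

### A.4 Proof of Proposition 4

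Under $g(z)=KOz+b$, the scale $R_n$ becomes $R_n/K$, the point $c$ becomes $g(c)$, and $\tau_j$ becomes $\pm O\tau_j$. The function in brackets in (1) is composed with $O^\top$. Hence $T_n(\theta)a$ is composed with $O^\top$, up to sign, and its norm is unchanged.

The set $\mathcal C$ is invariant under orthogonal maps and under multiplication by $e^{iv\cdot t}$, $v\in\mathbb R^2$. The penalty $J_n$ is also unchanged. This proves the first assertion.

For a noncollinear sample, there is a unique similarity that sends $z_1$ to the origin, the first point different from $z_1$ to $(1,0)$, and the first point not collinear with these two into the upper half-plane. Apply it to the sample. Select the first element of a fixed countable dense subset of $\Theta\times\mathcal R_1$ that satisfies (3), and map the selected lines back.

The selection exists and is measurable because $Q_n$ is continuous in $(\theta,a)$. Similar samples have the same standardized sample, so the estimator is equivariant. ∎

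### A.5 Proof of Theorem 3

In the structural model, set $\mu_n=\mu$. In both models, put $\bar\varphi_n=\mathsf E\varphi_n=G\,\mathcal F\mu_n$.

*Step 1: preliminary limits.* By the strong law for bounded independent variables, the empirical distribution of the $z_i$ converges weakly to $\mu*\nu$ almost surely. Hence $\varphi_n\to\varphi$ locally uniformly. The limit distribution is not carried by a line, so the sample is eventually noncollinear.

Let $z,z'$ be independent with distribution $\mu*\nu$. For fixed $r$, the average of $\min(1,r|z_i-z_l|)$ over pairs of distinct points converges almost surely to
$$\mathsf E\bigl[\min(1,r|z-z'|)\mid z\ne z'\bigr].$$
In the structural model, this is the strong law for U-statistics. In the functional model, it follows from weak convergence, since $\mu*\nu$ has no atoms.

The limit is continuous in $r$, runs from $0$ to $1$, and is strictly increasing while below $1$. Thus $R_n\to R\in(0,\infty)$. For $|t|\le R$,
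$$1-|\varphi(t)|^2=\mathsf E\bigl[1-\cos(t\cdot(z-z'))\bigr]\le2\,\mathsf E\min(1,R|z-z'|)\le\tfrac12.$$
In particular, $2^{-1/2}\le G\le1$ on $\overline{B_R}$.

By Proposition 4, we may assume $R=1$, with the true intersection still at the origin. Then $a_0=\beta/G$ with $0<\beta\le1$, and
$$T(\theta)a=-e^{-ic\cdot t}P_\theta(D)(a\varphi).\tag{12}$$
By (1), the operators $T_n(\theta)$ and their first derivatives in $\theta$ converge to those of $T(\theta)$. The convergence is almost sure, in operator norm, and locally uniform in $\theta$.

Put $X_n=\sqrt n(\varphi_n-\bar\varphi_n)$, regarded as an element of $L^2(B_2)$. Its second moment is bounded. The bounded differences inequality and the Borel–Cantelli lemma give
$$\|X_n\|_{L^2(B_2)}=O(\sqrt{\log n})\quad\text{a.s.}\tag{13}$$

The sequence $X_n$ is also tight. To see this, let $\Pi_N$ remove the first $N$ coordinates in an orthonormal basis of $L^2(B_2)$. By independence and weak convergence,
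$$\limsup_n\mathsf E\|\Pi_NX_n\|_{L^2(B_2)}^2\le\int\|\Pi_Ne^{it\cdot z}\|_{L^2(B_2)}^2\,(\mu*\nu)(dz).$$
The right-hand side tends to zero as $N\to\infty$. Tightness and strong continuity of dilations imply
$$\|X_n(R_n\cdot)-X_n\|=o_{\mathsf P}(1).\tag{14}$$

*Step 2: consistency.* For large $n$, put $a_n^*=\beta_n/G(R_n\cdot)$, with $\beta_n\in(0,1]$ chosen so that $a_n^*\in\mathcal R_1$. Then $a_n^*\to a_0$ uniformly. The function $a_n^*\bar\varphi_n(R_n\cdot)$ belongs to $\mathcal C$ and is annihilated by $\partial_1\partial_2$.

The median of $|z_i|$ is almost surely bounded. Hence (13) gives $Q_n(\theta_0,a_n^*)=O(n^{-3/4})$. By (3), almost surely,
$$J_n(\hat\theta,\hat a)=O(1),\qquad \operatorname{dist}(\hat a\varphi_n(R_n\cdot),\mathcal C)\to0,\qquad \|T_n(\hat\theta)\hat a\|_{-2}\to0.$$

Every subsequence therefore has a further subsequence along which $\hat\theta\to\theta'\in\Theta$ and $\hat a\to a'\in\mathcal R_1$ weakly. The set $\mathcal C$ is weakly closed, by vague compactness of measures and the Riemann–Lebesgue lemma. Thus $a'\varphi=\mathcal F\mu'$ on $B$ for a nonzero finite positive measure $\mu'$, and $T(\theta')a'=0$.

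By (12) and Lemma 5(i), $\mu'$ is carried by the lines of $\theta'$. Proposition 1 with $H=a'G$ gives $\theta'=\theta_0$ and $a'=a_0$. This proves part 1. Lemma 8, applied to $\hat a-a_0$, also gives
$$\|\hat a-a_0\|\to0\quad\text{a.s.}\tag{15}$$

*Step 3: the derivative is bounded below.* Let $\mathcal K$ be the kernel of $T(\theta_0)$ in $\mathcal R_0$, and let $\mathcal K^\perp$ be its orthogonal complement in $\mathcal R_0$. By Lemma 8, $\mathcal K$ is finite-dimensional and $T(\theta_0)$ is bounded below on $\mathcal K^\perp$.

For $x=(\vartheta,v)\in\mathbb R^4\times\mathcal K^\perp$, put
$$\Lambda x=\sum_{l=1}^4\vartheta_l\frac{\partial T}{\partial\theta_l}(\theta_0)a_0+T(\theta_0)v.$$
Let $\dot P$ be the derivative of $P_\theta$ at $\theta_0$ in the direction $\vartheta=(\dot c,\dot\alpha_1,\dot\alpha_2)$. By (12),
$$\Lambda x=-\beta\dot P(D)M-P(D)(vGM).$$
Here $\dot P=\dot L_1L_2+L_1\dot L_2$, where
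$$L_j(\zeta)=\tau_j\cdot\zeta,\qquad \dot L_j(\zeta)=-\dot\alpha_j\,e_j\cdot\zeta-\tau_j\cdot\dot c.$$
In particular, $\dot P(0)=0$.

If $\Lambda x=0$, Proposition 2 shows that $\dot P$ is a multiple of $P$. Then $\dot L_j$ vanishes on $\ell_j$ for $j=1,2$. This gives $\vartheta=0$, and hence $v=0$.

Thus $\Lambda$ is injective. It is bounded below on a closed subspace of finite codimension, so it is bounded below. In particular, $\Gamma$ is nonsingular. The inequality $\|\partial_1\partial_2F\|_{-2}\le\|F\|$ now shows that $f$ is bounded and continuous.

*Step 4: removal of the kernel.* Under the assumptions of part 2, we claim that $\hat a=\tilde a_n+v_n$, where $v_n\in\mathcal K^\perp$, $\|v_n\|\to0$, $\tilde a_n\to a_0$ uniformly, and
$$\partial_1\partial_2\bigl[\tilde a_n\bar\varphi_n(R_n\cdot)\bigr]=0.\tag{16}$$

If (E) fails, then $\mathcal K=\{0\}$ by Proposition 2, and we take $\tilde a_n=a_n^*$.

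Otherwise the model is structural, so $\bar\varphi_n=GM$. By Proposition 2, $\mathcal K$ has a basis of functions $H_l/G$, where each $H_l$ is a continuous radial solution of $P(D)(H_lM)=0$ on $\mathbb R^2$. From $(H_l/G)(R_n\cdot)$ subtract its mean value times $a_n^*$. The resulting functions belong to $\mathcal R_0$, satisfy (16), and converge uniformly to the basis.

For large $n$, their span is a complement of $\mathcal K^\perp$ in $\mathcal R_0$, with uniformly bounded projections. Decompose $\hat a-a_n^*$ accordingly. The claim follows from (15).

*Step 5: linearization.* Put $\xi_n=T_n(\theta_0)\tilde a_n$. By (16), (14) and the equality $\partial_1\partial_2(a_0\bar\varphi_n)=0$,
$$\xi_n=\frac1n\sum_{l=1}^n\partial_1\partial_2\bigl[a_0e^{it\cdot z_l}\bigr]+o_{\mathsf P}(n^{-1/2})=O_{\mathsf P}(n^{-1/2}).\tag{17}$$
By the operator convergence in Step 1, for $x=(\vartheta,v)$,
$$T_n(\theta_0+\vartheta)(\tilde a_n+v)=\xi_n+\Lambda x+o(1)\|x\|\qquad(n\to\infty,\ x\to0).\tag{18}$$
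Near $(\theta_0,a_0)$, the sum of the two penalties in (2) has Lipschitz constant $O(n^{-2/3})$.

Put $\hat x_n=(\hat\theta-\theta_0,v_n)$. Compare it with $x=0$ in (3). Since $\Lambda$ is bounded below, (18) gives, eventually,
$$\|\hat x_n\|^2\le C\bigl(\|\xi_n\|_{-2}^2+n^{-2/3}\|\hat x_n\|+n^{-2}\bigr).$$
Hence $\hat x_n=O_{\mathsf P}(n^{-1/2})$.

Let $x_n^*$ minimize $\|\xi_n+\Lambda x\|_{-2}$. It is also $O_{\mathsf P}(n^{-1/2})$. Comparing $\hat x_n$ with $x_n^*$ in (3), and using (18) and Pythagoras' theorem, we obtain
$$\|\Lambda(\hat x_n-x_n^*)\|_{-2}^2=\|\xi_n+\Lambda\hat x_n\|_{-2}^2-\|\xi_n+\Lambda x_n^*\|_{-2}^2=o_{\mathsf P}(n^{-1}).$$
The $\mathbb R^4$-component of $x_n^*$ is $-\Gamma^{-1}(\langle w_l,\xi_n\rangle)_{l=1}^4$. Together with (17), this proves the expansion in part 2.

For every fixed $\zeta\in\ell_1\cup\ell_2$, we have $\mathsf Ef(\zeta+\varepsilon_1)=0$, because $a_0G=\beta$ and $\partial_1\partial_2e^{it\cdot\zeta}=0$. In both models the vectors $f(z_i)$ are therefore independent, bounded and centered. Their average covariance converges to $\Sigma$. The Lindeberg theorem gives the normal limit.

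*Step 6: the covariance matrix.* Suppose that $\nu$ has a density and that $b^\top\Sigma b=0$. The analytic function $b^\top f$ vanishes on a set of positive Lebesgue measure, and hence everywhere. Thus $w=\sum_l(\Gamma^{-1}b)_lw_l$ is orthogonal to $\partial_1\partial_2[a_0e^{it\cdot z}]$ for every $z$.

Call $F$ Hermitian if $F(-t)=\overline{F(t)}$. The real span of the functions $a_0e^{it\cdot z}$ is dense in the Hermitian part of $L^2(B)$. The element $w$ is Hermitian, and so is its Riesz representative $\psi\in H_0^2(B)$. It follows that $\partial_1\partial_2\psi=0$. Since $\psi$ has compact support in $\mathbb R^2$, it is zero. Hence $b=0$, and $\Sigma$ is nonsingular.

Finally, suppose that (E) fails. Then $T(\theta_0)$ is bounded below on $\mathcal R_0$. Since $T_n(\hat\theta)\to T(\theta_0)$ in norm, the orthogonal projections onto the images of $\mathcal R_0$ converge in norm. By (15), the estimated $w_l$ and $\Gamma$ converge almost surely.

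Consequently, $\hat f$ is eventually uniformly bounded and converges to $f$ locally uniformly. Weak convergence of the empirical distribution of the observations proves part 3. ∎
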